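# Relaxed Optimal Control of Semilinear Obstacle Problems with Nonsmooth Obstacles: the Exact Price of a Vertex

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the relaxation $(y-\psi)\xi\le\alpha^2$, $\xi\in L^2$, of the complementarity condition in optimal control of a semilinear obstacle problem. It is known to converge when the obstacle $\psi$ is in $H^2$. We consider the Laplacian in the plane, unconstrained controls, and obstacles that are the sum of an $H^2$ function and a semiconcave function. With no bound on $\xi$, we compute the limit problem as $\alpha\to0$. Its objective is the original one plus $4\nu$ times the Monge–Ampère mass of the vertices that the state wraps, where $\nu$ is the control cost. Hence the relaxation converges for all data if and only if the obstacle has no vertex, and $H^2$ cannot be replaced by $W^{2,p}$ for any $p<2$. For a straight ridge with slopes $\pm\kappa$, convergence for all data requires the bound on $\|\xi\|_{L^2}$ to grow like $\exp(\kappa^2/(4\alpha^2))$, and the constant in the exponent is sharp.

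## 1. INTRODUCTION

This paper deals with optimal control problems whose state solves a semilinear obstacle problem. As in [10], the variational inequality is written as an equation with one more unknown, the contact force $\xi$, which is complementary to the gap $y-\psi$. Lagrange multipliers can fail to exist under this condition [2], so it is usually relaxed. Bergounioux [1] and Hintermüller and Kopacka [7] relax its integral. Osmani, Haddou and Bensalem [11] relax it pointwise with the smoothing functions of [6], and their basic choice amounts to the constraint $(y-\psi)\xi\le\alpha^2$ of Scholtes [15]. They add a bound $\|\xi\|_{L^2}\le R$ and prove convergence as $\alpha\to0$ for $\psi\in H^2$. Error estimates are available in finite dimension [12] and for smoothing of the state equation [13].

We ask how far the assumption on $\psi$ can be weakened. The control problem makes sense for a cone or a pyramid, and one would expect the relaxation to converge once $R$ is allowed to grow. We show that it need not, and we determine its limit for planar semiconcave obstacles, the Laplacian and unconstrained controls. To keep the state wrapped around a vertex, the control must concentrate there, with a squared $L^2$ norm equal in the limit to eight times the area of the superdifferential. Ridges cost nothing in the limit, but they can require an exponentially large $R$. With the two other smoothing functions of [11], a ridge can require an at least doubly exponential $R$, or defeat every $R$. We know of no earlier result on the pointwise relaxation for such obstacles.

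The constant 8 comes from a sharp inequality for which the Alexandrov–Bakelman–Pucci argument [5, Section 9.1] gives only 4. Related degree arguments appear in the study of conical sheets [4]. We use a Pohozaev-type identity, the Kelvin transform for the biharmonic operator, and the monotonicity formula of Weiss [17]. The description of the loss of compactness by a defect measure follows Lions [9].

Section 2 fixes the setting, and Section 3 states the limit theorem. Section 4 proves the sharp inequality, from which Section 5 deduces the theorem. Section 6 treats ridges, and Section 7 works out an example.

## 2. PROBLEM SETTING

Let $\Omega\subset\mathbb R^2$ be a bounded domain with smooth boundary. We write $\|\cdot\|$ for the $L^2$ norm, $|K|$ for area, $r=|x|$, and $B_\rho$ for the disc of radius $\rho$ centred at $0$. The function $g$ is nondecreasing and Lipschitz, $f,z_d,v_d\in L^2(\Omega)$, and $\nu>0$. The obstacle is
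$$\psi=\psi_0+\psi_1,\qquad \psi_1\in H^2(\Omega),\qquad \psi_0-C_0|x|^2\ \text{ concave on }\mathbb R^2\text{ for some }C_0 .$$
With $\Sigma=\operatorname{supp}\Delta\psi_0$, we assume $\psi\le0$ on $\partial\Omega$ and $\psi<0$ on $\partial\Omega\cap\Sigma$. The obstacles of [11] correspond to $\psi_0=0$.

For $v\in L^2(\Omega)$, the obstacle problem has a unique solution $y=S(v)\in H_0^1(\Omega)\cap C(\bar\Omega)$, characterized by
$$-\Delta y+g(y)=f+v+\xi,\qquad y\ge\psi,\qquad \xi\ge0,\qquad \operatorname{supp}\xi\subset\{y=\psi\},\tag{2.1}$$
where $\xi$ is a measure. The same holds in a disc with smooth boundary values, and the solution is $H^2$ wherever the obstacle is (see [8, 16]). We often write
$$\hat y=y-\psi_1,\qquad u=y-\psi,\qquad F=f+v-g(y)+\Delta\psi_1,\qquad\text{so that}\quad -\Delta\hat y=F+\xi .$$
The control problem is
$$\min\Big\{J(y,v)=\tfrac12\|y-z_d\|^2+\tfrac\nu2\|v-v_d\|^2\ \Big|\ y=S(v),\ v\in L^2(\Omega)\Big\}.\tag{$\mathcal P$}$$

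By *comparison* we mean the following form of the maximum principle. If $w$ is continuous on $\bar D$ with $D$ bounded and open, $w\le0$ on $\partial D$, and $-\Delta w\le0$ in $\{w>0\}$ as a distribution, then $w\le0$.

Let $G$ be the inverse of the Dirichlet Laplacian on $\Omega$. Comparison shows that $S$ is nondecreasing and that $\|S(v)-S(v')\|_\infty\le2\|G(v-v')\|_\infty$. Hence $S$ maps weakly convergent sequences to uniformly convergent ones, and $(\mathcal P)$ has a solution. On $B_\rho$ the corresponding operator satisfies
$$\|G_\rho F\|_\infty\le C\rho\|F\|_{L^2(B_\rho)}.\tag{2.2}$$

**Lemma 2.1.** *(i) Let $u\ge0$ be continuous on $\bar B_\rho$, with $\Delta u\ge m>0$ in $\{u>0\}$ and $u\le m\rho^2/16$ on $\partial B_\rho$. Then $u=0$ in $B_{\rho/2}$.*

*(ii) For each $x_0\in\Omega$ there are $v_d,z_d$ such that $\min(\mathcal P)=0$, the only optimal control is $v_d$, and $S(v_d)=\psi$ near $x_0$.*

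*Proof.* For (i), compare $u$ with $\frac m4((r-\rho/2)^+)^2$. For (ii), take $v_d=-f-\Delta\psi_1-m$ and $z_d=S(v_d)$. For $m\ge0$ the state is bounded independently of $m$, and $\Delta u\ge m-C$ in $\{u>0\}$. So (i) applies around $x_0$ when $m$ is large. ∎

Let $-K_x$ be the superdifferential of $\psi_0$ at $x$, and let $h_x(e)=\max_{p\in K_x}p\cdot e$. The set $K_x$ is convex and compact, it depends upper semicontinuously on $x$, and (see [3])
$$\psi_0(x+e)=\psi_0(x)-h_x(e)+o(|e|).\tag{2.3}$$
We call $x\in\Omega$ a **vertex** if $|K_x|>0$. The superdifferentials of a concave function at distinct points have disjoint interiors, so $\sum_{x\in\Omega}|K_x|<\infty$. A state $y$ **wraps** the vertex $x$ if
$$\liminf_{\rho\to0}\ \rho^{-1}\max_{|e|\le\rho}\,(y-\psi)(x+e)=0 .$$
Let $W(y)$ be the set of vertices wrapped by $y$. When we work near one point, we place it at the origin, move a constant into $\psi_1$ so that $\psi_0(0)=0$, and write $K,h$ for $K_0,h_0$.

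## 3. THE RELAXED PROBLEM AND ITS LIMIT

The smoothing functions of [11] are
$$\theta^1_\alpha(s)=\frac s{s+\alpha},\qquad \theta^W_\alpha(s)=1-e^{-s/\alpha},\qquad \theta_\alpha^{\log}(s)=\frac{\log(1+s)}{\log(1+s+\alpha)} .$$
A triple $(y,v,\xi)\in (H^2\cap H_0^1)\times L^2\times L^2$ is **$\alpha$-feasible** if, almost everywhere,
$$-\Delta y+g(y)=f+v+\xi,\qquad y\ge\psi,\qquad \xi\ge0,\qquad \theta_\alpha(y-\psi)+\theta_\alpha(\xi)\le1 .$$
For $R\in(0,\infty]$, let $j(\alpha,R)$ be the infimum of $J$ over the $\alpha$-feasible triples with $\|\xi\|\le R$. It decreases to $j(\alpha,\infty)$ as $R\to\infty$.

**Lemma 3.1.** *For each of the three functions, an $\alpha$-feasible triple satisfies*
$$(y-\psi)\,\xi\le\alpha^2,\qquad 0\le y-S(v)\le C\alpha,$$
*where $C$ depends only on $\Omega$. For $\theta^1$, the first inequality is equivalent to the last feasibility condition.*

*Proof.* With $\omega=\theta_\alpha/(1-\theta_\alpha)$, that condition reads $\omega(u)\omega(\xi)\le1$. We have $\omega(s)=s/\alpha$ for $\theta^1$ and $\omega(s)=e^{s/\alpha}-1$ for $\theta^W$. For $\theta^{\log}$,
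$$\omega(s)\ge(1+s)\log(1+s)/\alpha.\tag{3.1}$$
In all cases $\omega(s)\ge s/\alpha$. Comparison gives $y\ge S(v)$. Where $y-S(v)>\alpha$ we have $\xi\le\alpha$, so comparison also gives $y-S(v)\le\alpha+\alpha G1$. ∎

The limit of the relaxed problems is described by the functional
$$J_0(v)=J(S(v),v)+4\nu\sum_{x\in W(S(v))}|K_x| .$$

**Theorem 3.1.**

*(i) Take any of the three smoothing functions. Let $\alpha_k\to0$, let $(y_k,v_k,\xi_k)$ be $\alpha_k$-feasible, and let $v_k\rightharpoonup v$ in $L^2$. Then $y_k\to S(v)$ uniformly and $\liminf J(y_k,v_k)\ge J_0(v)$.*

*In the remaining statements the smoothing function is $\theta^1$.*

*(ii) For all $v\in L^2(\Omega)$ and $\alpha,\varepsilon>0$, some $\alpha$-feasible triple satisfies $\|v'-v\|_{L^1}\le\varepsilon$ and $J(y',v')\le J_0(v)+\varepsilon$.*

*(iii) The functional $J_0$ attains its minimum, and $j(\alpha,\infty)$ increases to $\min J_0$ as $\alpha\downarrow0$.*

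*(iv) Let $\alpha_k\to0$, and let $\alpha_k$-feasible triples satisfy $J(y_k,v_k)\to\min J_0$. Along a subsequence, $v_k$ converges weakly to a minimizer $v$ of $J_0$, and*
$$|v_k-v|^2\,dx\ \overset{*}{\rightharpoonup}\ 8\sum_{x\in W(S(v))}|K_x|\,\delta_x .$$

The proof is given in Section 5. Part (iv) applies to solutions of the relaxed problems whenever $R$ grows fast enough with $1/\alpha$. In the absence of vertices, it gives the strong convergence of the controls that [11] obtains for $H^2$ obstacles.

**Corollary 3.1.** *For $\theta^1$, we have $j(\alpha,\infty)\to\min(\mathcal P)$ if and only if some optimal state of $(\mathcal P)$ wraps no vertex. This holds for all $z_d,v_d$ if and only if $\psi$ has no vertex. If $\psi$ has a vertex, there are data for which $\liminf_{\alpha\to0}j(\alpha,R_\alpha)>\min(\mathcal P)$, for every choice of $R_\alpha$ and each of the three functions.*

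*Proof.* The first claim follows from (iii), because $\min J_0$ is attained. For the others, apply Lemma 2.1(ii) at a vertex and use (i). ∎

## 4. THE COST OF LIFTING A VERTEX

Let $K$ be a compact convex set with nonempty interior, and let $h$ be its support function. A pair $(w,F)\in C(\bar B_\rho)\times L^2(B_\rho)$ **lifts** $K$ if
$$w(0)>0,\qquad w\le-h\ \text{ on }\partial B_\rho,\qquad -\Delta w\le F\ \text{ in }\{w>-h\}.$$
A pair that lifts $K$ lifts every smaller set. The scaling $(w,F)\mapsto(\lambda w(\cdot/\lambda),\lambda^{-1}F(\cdot/\lambda))$ preserves this property and the norm of $F$, so the radius plays no role.

**Proposition 4.1.** *The infimum of $\|F\|^2$ over the pairs that lift $K$ equals $8|K|$.*

We need two lemmas and two facts from [14]. First, $K$ can be approximated in area, from inside and from outside, by convex sets whose support function is smooth on the unit circle with $h+h''>0$. Second, for such sets $|K|=\frac12\int_0^{2\pi}(h^2-h'^2)\,d\vartheta$.

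**Lemma 4.1.** *Let $z$ be $H^2$ on the annulus $r_1<r<r_2$. Write $z=r\,a(s,\vartheta)$ with $s=\log r$, and set*
$$q=\frac{z-x\cdot\nabla z}{r^2}=-\frac{a_s}r,\qquad E(r)=\frac12\int_0^{2\pi}\big(a_s^2+a^2-a_\vartheta^2\big)\,d\vartheta .$$
*Then*
$$E(r_2)-E(r_1)=\int_{r_1<r<r_2}\big(-q\,\Delta z-2q^2\big)\,dx.\tag{4.1}$$

*Proof.* By density we may assume that $z$ is smooth. We have
$$r\Delta z=a_{ss}+2a_s+a+a_{\vartheta\vartheta}.\tag{4.2}$$
Hence $dE/ds=\int a_s(r\Delta z-2a_s)\,d\vartheta$. Integrate in $s$, using $dx=r^2\,ds\,d\vartheta$. ∎

**Lemma 4.2.** *Let $\phi$ be semiconcave near $0$, with $\phi(0)=0$ and superdifferential $-K$ at $0$. Let $z\ge\phi$ be continuous near $0$, with $z(0)=0$. Assume $-\Delta z\ge F$ for some $F\in L^2$, with equality in $\{z>\phi\}$. Then, along some sequence $\rho\to0$, the functions $z_\rho=z(\rho\,\cdot)/\rho$ converge locally uniformly either to $-h$ or to a linear function.*

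*Proof.* **Compactness.** Near $0$, let $L$ be a Lipschitz constant of $\phi$ and let $\Delta\phi\le C_1$ with $C_1\ge 0$. Let $P$ solve $-\Delta P=|F|+C_1$. Then $z+P$ is superharmonic. The function $z-\phi-P$ is subharmonic: this is clear in $\{z>\phi\}$, and the sub-mean inequality holds at the other points because $z-\phi\ge0$.

Let $A_tz(x)$ be the mean of $z$ on the disc of radius $t$ about $x$. By (2.2) we obtain, uniformly for $x$ near $0$,
$$A_tz(x)-o(t)\le z(x)\le A_tz(x)+Lt+o(t).\tag{4.3}$$
The left inequality at $x=0$, together with $z\ge-Lr$, gives $A_t|z|(0)\le Ct$. The right inequality with $t=|x|$ then gives $|z(x)|\le C|x|$.

Thus the $z_\rho$ are locally bounded. For fixed $t$, the functions $A_tz_\rho$ are equi-Lipschitz on compact sets, and by (4.3) they lie within $(L+1)t$ of $z_\rho$ for small $\rho$. So the family $z_\rho$ is precompact for locally uniform convergence as $\rho\to0$.

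**A homogeneous limit.** Every limit $Z$ satisfies $|Z|\le Cr$ and $Z\ge-h$. Since $\rho F(\rho\,\cdot)\to0$ in $L^2_{\rm loc}$, it is superharmonic, and it is harmonic in $\{Z>-h\}$. It therefore minimizes the Dirichlet integral above $-h$ in each disc. The 1-homogeneous extension of its boundary values is a competitor, so
$$\int_{B_t}|\nabla Z|^2\le\frac t2\int_{\partial B_t}\Big(Z_\tau^2+\frac{Z^2}{t^2}\Big),$$
where $Z_\tau$ is the tangential derivative. As in [17], it follows that
$$\frac d{dt}\Big[t^{-2}\!\int_{B_t}|\nabla Z|^2-t^{-3}\!\int_{\partial B_t}Z^2\Big]\ \ge\ \int_{\partial B_t}|\partial_r(Z/r)|^2 .$$
The bracket is bounded below, so $\partial_r(Z/r)\in L^2(B_1)$. This norm is scale invariant, so every blow-up of $Z$ at $0$ is 1-homogeneous. By a diagonal argument such a blow-up is again a limit of the $z_\rho$. We may thus assume $Z=r\,a(\vartheta)$.

**Classification.** Superharmonicity gives $a''+a\le0$, so $Z$ is concave. If $Z>-h$ on the whole unit circle, then $a''+a=0$ and $Z$ is linear. Otherwise, unless $Z=-h$, the set $\{Z>-h\}$ has a component which is a sector, and there $Z$ equals a linear function $\ell$.

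The convex function $h+\ell$ is positive in the sector and vanishes on its sides, so the opening is at least $\pi$. Opening $\pi$ would give $h(e)+h(-e)=0$ for some $e\ne0$, which is impossible because $K$ has interior. Hence the convex hull of the sector is the plane. The concave function $Z-\ell$ is then nonnegative on the plane, so it is constant, and $Z=\ell$. ∎

*Proof of Proposition 4.1.* **Lower bound.** Let $(w,F)$ lift $K$. By inner approximation we may assume that $h$ is smooth off $0$. We may replace $F$ by $F^+$. Subtracting $G_\rho(F\mathbf 1_{B_\varepsilon})$ from $w$, with $\varepsilon$ small, we may also assume that $F=0$ near $0$.

Let $z$ solve the obstacle problem in $B_\rho$ with load $F$, obstacle $-h$ and boundary values $-h$. Comparison gives $z\ge w$, so $c=z(0)>0$. Thus $z$ is harmonic near $0$, and $z\in H^2(B_\rho)$.

Apply Lemma 4.1 to $z-c$. As $r\to0$, the function $a$ tends to a first harmonic and $a_s\to0$, so $E(0+)=0$. On $\partial B_\rho$ we have $a=-h-c/\rho$, so $E(\rho)\ge|K+\bar B_{c/\rho}|\ge|K|$.

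Almost everywhere on the contact set, $\nabla z=-\nabla h$, so $q=-c/r^2<0$ by homogeneity. Since $-\Delta z\ge0$, the integrand of (4.1) is nonpositive there. Elsewhere it equals $Fq-2q^2\le F^2/8$. Therefore $|K|\le\|F\|^2/8$.

**Upper bound.** Translating $K$ amounts to adding a linear function to $w$. By outer approximation we may therefore assume that $h$ is smooth off $0$, with $h\ge c_0r$ and $\Delta h\ge c_0/r$ for some $c_0>0$. For $0<\varepsilon<c_0$, let $z$ solve the obstacle problem in $B_1$ with zero load, obstacle $-h$ and boundary value $-\varepsilon$. Then $z\ge-\varepsilon$, and $z$ is harmonic near $\partial B_1$, so $z_r\le0$ on $\partial B_1$.

We claim that $z=-h$ near $0$. Consider the function equal to $-c_0r$ for $r\le r_1$ and to $-c_0r_1(1+\log(r/r_1))$ for $r\ge r_1$. It is superharmonic and lies above $-h$, and for small $r_1$ it exceeds $-\varepsilon$ on $\partial B_1$. By comparison, $z\le-c_0r$ near $0$. This rules out a linear limit in Lemma 4.2. So $\max_{\bar B_\rho}(z+h)=o(\rho)$ along a sequence, and Lemma 2.1(i) with $m=c_0/\rho$ proves the claim.

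Now apply Lemma 4.1 to $z=r\,a(s,\vartheta)$. We have $q=0$ almost everywhere on the contact set and $\Delta z=0$ elsewhere. Moreover $E=|K|$ near $0$, and $E(1)\ge0$ because $z$ is constant on $\partial B_1$. Hence
$$2\int_{s<0}a_s^2\,ds\,d\vartheta=2\int_{B_1}q^2\,dx\le|K|.\tag{4.4}$$
Define
$$(w,F)=\big(\varepsilon(1-2r^2),\ 8\varepsilon\big)\ \text{ for } r\le1,\qquad (w,F)=\Big(r\,a(-s,\vartheta),\ \frac4r\,a_s(-s,\vartheta)\Big)\ \text{ for } r>1 .$$
Then $w$ is continuous, $w(0)=\varepsilon$, and $w=-h$ for large $r$. Reversing $s$ changes the sign of the term $2a_s$ in (4.2). Consequently $-\Delta w=F$ in $\{w>-h\}$, off the unit circle.

On that circle the inner radial derivative of $w$ is $-4\varepsilon$, and the outer one is $-2\varepsilon-z_r\ge-2\varepsilon$. The jump adds a nonnegative measure to $\Delta w$. So $(w,F)$ lifts $K$ in a large disc, and (4.4) gives $\|F\|^2\le8|K|+64\pi\varepsilon^2$. ∎

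## 5. PASSAGE TO THE LIMIT

### 5.1. Concentration of the controls

**Lemma 5.1.** *In the situation of Theorem 3.1(i), suppose that $|v_k-v|^2dx\overset{*}{\rightharpoonup}\mu$ on $\bar\Omega$. Then $\mu(\{x\})\ge8|K_x|$ for each $x\in W(S(v))$.*

*Proof.* Lemma 3.1 gives $y_k\to y=S(v)$ uniformly. Place the vertex at $0$. Choose a convex body $K'$ and $\eta>0$ such that $h'+4\eta r\le h$, where $h'$ is the support function of $K'$. The area $|K'|$ can be made arbitrarily close to $|K|$.

By (2.3) and the definition of wrapping, there are arbitrarily small $\rho$ such that $|\psi_0+h|\le\eta r$ in $\bar B_\rho$ and $y-\psi\le\eta\rho/2$ on $\partial B_\rho$. Fix one of them. Take $k$ so large that $\alpha_k\le\eta$ and $u_k\le\eta\rho$ on $\partial B_\rho$. For $0<\delta\le\eta\rho$, put
$$w=\hat y_k+\eta r+\delta .$$
Then $w(0)>0$, and $w\le-h+4\eta\rho\le-h'$ on $\partial B_\rho$.

In $\{w>-h'\}$ we have $u_k>2\eta r-\delta$. If moreover $r\ge\delta/\eta$, then $u_k\ge\eta r$, and so $\xi_k\le\eta/r=\Delta(\eta r)$. Thus the pair $(w,\,F_k+\xi_k\mathbf 1_{B_{\delta/\eta}})$ lifts $K'$. Since $\xi_k\in L^2$, we may let $\delta\to0$ in Proposition 4.1 and obtain
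$$\|F_k\|^2_{L^2(B_\rho)}\ge8|K'| .$$
Now $F_k-(v_k-v)\to F$ strongly in $L^2$. Hence $\mu(\bar B_\rho)^{1/2}\ge(8|K'|)^{1/2}-\|F\|_{L^2(B_\rho)}$. Let $\rho\to0$, and then $|K'|\to|K|$. ∎

### 5.2. Detaching the state from a vertex

**Lemma 5.2.** *Let $v\in L^2(\Omega)$, let $x_0$ be a vertex, and let $0<\varepsilon\le1$. There is $V\ge0$, supported within distance $\varepsilon$ of $x_0$, such that $S(v+V)(x_0)>\psi(x_0)$ and*
$$\|V\|^2\le8|K_{x_0}|+\varepsilon\ \text{ if }x_0\in W(S(v)),\qquad \|V\|^2\le\varepsilon\ \text{ otherwise}.$$

*Proof.* Let $x_0=0$ and $y=S(v)$. We may assume $\hat y(0)=0$, since otherwise $V=0$ works. The states $y'=S(v+V)$ with $\|V\|^2\le8|K|+1$ are uniformly bounded. So $-\Delta\hat y'\ge V-F_0$ for a fixed nonnegative $F_0\in L^2$. By (2.2), $P_\rho=G_\rho F_0$ is $o(\rho)$ uniformly in $B_\rho$.

Suppose that the vertex is wrapped. Take a pair $(w,\Phi)$ that lifts $K$ in $B_1$, with $\Phi\ge0$ and $\|\Phi\|^2\le8|K|+\varepsilon$, and put $V=\rho^{-1}\Phi(\cdot/\rho)$. The function $\hat y'+P_\rho+\max_{\bar B_\rho}|\psi_0+h|$ lies above $-h$ in $B_\rho$ and is a supersolution for the load $V$. By comparison it lies above $\rho w(\cdot/\rho)$. Hence $\hat y'(0)\ge\rho w(0)-o(\rho)>0$ for small $\rho$.

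Suppose that the vertex is not wrapped. Then the limit given by Lemma 4.2 for $z=\hat y$ is linear. So the mean of $\hat y$ on $\partial B_\rho$ is $o(\rho)$ along a sequence. Put $V=(4t/\rho)\mathbf 1_{B_\rho}$, where $t>0$ and $16\pi t^2=\varepsilon$. The function $\hat y'+P_\rho-G_\rho V$ is superharmonic, and $\hat y'\ge\hat y$. The mean value inequality gives $\hat y'(0)\ge t\rho-o(\rho)>0$. ∎

### 5.3. Construction of feasible triples

Call $v$ *truncated* if $f+v+\Delta\psi_1\ge-M_0$ for a constant $M_0\ge0$. Every control is an $L^2$ limit of larger truncated controls. For a truncated $v$ and $y=S(v)$, set
$$M=M_0+|g(\max y+1)|,\qquad \mathcal C=\Sigma\cap\{y=\psi\}.$$
The set $\mathcal C$ is a compact subset of $\Omega$. For $0<\delta<\varepsilon\le1$, define
$$\beta(s)=\Big(\frac{\alpha^2}{\max(s,\delta)}-\frac{\alpha^2}\varepsilon\Big)^+ ,$$
and let $y_\beta\in H^2\cap H_0^1$ solve the monotone equation $-\Delta y_\beta+g(y_\beta)=f+v+\beta(y_\beta-\psi)$.

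A **barrier** at $x_0$ is a function $b\in H^2(D)\cap C(\bar D)$, with $D\subset\Omega$ an open neighbourhood of $x_0$, such that
$$b(x_0)>\psi_0(x_0),\qquad b\le\psi_0\ \text{ on }\partial D,\qquad -\Delta b\le\beta(b-\psi_0)-M\ \text{ in }D .$$

**Lemma 5.3.** *Assume that $\beta(0)>M$ and that each point of $\mathcal C$ has a barrier. Then $y\le y_\beta\le y+\varepsilon$, and $(y_\beta,v,\beta(y_\beta-\psi))$ is $\alpha$-feasible for $\theta^1$.*

*Proof.* Since $\beta$ vanishes on $[\varepsilon,\infty)$, comparison gives $y_\beta\le y+\varepsilon$. Therefore
$$-\Delta\hat y_\beta\ge\beta(y_\beta-\psi)-M.\tag{5.1}$$
Let $m=\max(\psi-y_\beta)^+$. Comparison gives $y\le y_\beta+m$.

Suppose that $m>0$, attained at a point $x_0$. Then $x_0\in\Omega$ and $y(x_0)=\psi(x_0)$. If $x_0\notin\Sigma$, then $y_\beta-\psi$ is strictly superharmonic near its minimum point by (5.1), which is impossible. So $x_0\in\mathcal C$. Let $b$ be a barrier there.

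The function $b-m-\hat y_\beta$ is nonpositive on $\partial D$. Where it is positive, it is subharmonic, by (5.1) and the monotonicity of $\beta$. It is therefore nonpositive at $x_0$, which contradicts $b(x_0)>\psi_0(x_0)$.

Hence $m=0$. Feasibility follows from $s\beta(s)\le\alpha^2$. ∎

**Lemma 5.4.** *For each $\alpha>0$ there is $\eta>0$, depending only on $\alpha$ and $\psi_0$, with the following property. If $v$ is truncated and $|K_x|<\eta^2/2$ for all $x\in\mathcal C$, then for every $\varepsilon\in(0,1]$ the assumptions of Lemma 5.3 hold when $\delta$ is small.*

*Proof.* Let $L$ be a Lipschitz constant of $\psi_0$ near $\bar\Omega$. Define an even function $\zeta$ by
$$\zeta(0)=\zeta'(0)=0,\qquad \zeta''(t)=\frac{\alpha^2}{4(2+L|t|)} .$$
Since $\zeta'(t)\to\infty$ as $t\to\infty$, the number $N=2+\max_t(L|t|-\zeta(t))$ is finite. Put $\eta^2=\alpha^2/(8N)$ and
$$Q(X)=1-\zeta(X_1)-\eta^2X_2^2,\qquad U=Q+L|X_1|+\eta|X_2|,\qquad U^*=\max(U,1).$$
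Then $U^*\le\min(2+L|X_1|,N)$, so $-\Delta Q\le\alpha^2/(2U^*)$. Also $U\to-\infty$ at infinity, so $U\le0$ on some circle $|X|=\Lambda$.

Let $d$ be the diameter of $K_x$, and let $d'\le d$ be its width perpendicular to a diameter. Then $|K_x|\ge dd'/2$, so $K_x$ lies in a strip of width less than $\eta$ for $x\in\mathcal C$. By upper semicontinuity and compactness, there is $r_0>0$ with the following property. For each $x_0\in\mathcal C$ the disc of radius $r_0$ about $x_0$ lies in $\Omega$, and in suitable orthonormal coordinates, for some $p\in\mathbb R$,
$$\psi_0(x_0+x)\ge\psi_0(x_0)+px_2-L|x_1|-\eta|x_2|\qquad(|x|\le r_0).$$

For $\delta\Lambda<r_0$ and $|x|\le\delta\Lambda$, set $b(x_0+x)=\psi_0(x_0)+px_2+\delta Q(x/\delta)$. Then $b-\psi_0\le\delta U(x/\delta)$, and the first two barrier conditions hold. Finally,
$$\beta(b-\psi_0)+\Delta b\ge\frac{\alpha^2}{\delta U^*}-\frac{\alpha^2}\varepsilon-\frac{\alpha^2}{2\delta U^*}\ge\frac{\alpha^2}{2\delta N}-\frac{\alpha^2}\varepsilon .$$
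For small $\delta$, both the right side and $\beta(0)$ exceed $M$. ∎

### 5.4. Proof of Theorem 3.1

(i) The uniform convergence follows from Lemma 3.1. Along any subsequence for which $|v_k-v|^2dx\overset{*}{\rightharpoonup}\mu$,
$$\lim J(y_k,v_k)=J(S(v),v)+\tfrac\nu2\,\mu(\bar\Omega).\tag{5.2}$$
Lemma 5.1 shows that this is at least $J_0(v)$.

(ii) Only finitely many vertices satisfy $|K_x|\ge\eta^2/2$, with $\eta$ from Lemma 5.4. Apply Lemma 5.2 at each of them, with disjoint supports, and let $V$ be the sum of the perturbations. By monotonicity, $S(v+V)$ touches none of these vertices.

As the parameter of Lemma 5.2 tends to $0$, we have $V\to0$ in $L^1$ and weakly in $L^2$. Consequently $\limsup J(S(v+V),v+V)\le J_0(v)$. Replace $v+V$ by a nearby larger truncated control, whose state still avoids these vertices. Lemmas 5.3 and 5.4 then give the required triple.

(iii) The feasible sets shrink as $\alpha$ decreases, and $j(\alpha,\infty)\le\inf J_0$ by (ii). Take almost minimizers along a sequence $\alpha_k\to0$. Their controls are bounded, and by (i) a weak cluster point $v$ satisfies $J_0(v)\le\lim j(\alpha_k,\infty)\le\inf J_0$.

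(iv) The same argument shows that $v$ minimizes $J_0$. Then (5.2) gives $\mu(\bar\Omega)=8\sum_{x\in W(S(v))}|K_x|$, and Lemma 5.1 identifies $\mu$. ∎

## 6. THE BOUND ON THE CONTACT FORCE ALONG A RIDGE

In this section $\psi_0=-\kappa|x_1|$ with $\kappa>0$, the line $\Sigma=\{x_1=0\}$ meets $\Omega$, and $\psi<0$ on $\partial\Omega$. There is no vertex, so $\min J_0=\min(\mathcal P)$. We determine how fast the bound $R_\alpha\in[3,\infty]$ has to grow as $\alpha\to0$.

**Theorem 6.1.** *(i) For $\theta^1$, if $\liminf\alpha^2\log R_\alpha>\kappa^2/4$, then $j(\alpha,R_\alpha)\to\min(\mathcal P)$ for all data.*

*(ii) There are $z_d,v_d$ for which the convergence $j(\alpha,R_\alpha)\to\min(\mathcal P)$*

- *implies $\liminf\alpha^2\log R_\alpha\ge\kappa^2/4$, for $\theta^1$;*
- *implies $\liminf\alpha^2\log\log R_\alpha\ge\kappa^2/2$, for $\theta^{\log}$;*
- *fails for every choice of $R_\alpha$, for $\theta^W$.*

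*Proof.* (i) Fix a truncated control $v$, and choose $\lambda$ with $\kappa^2/4<\lambda/2<\liminf\alpha^2\log R_\alpha$. In the definition of $\beta$, take $\varepsilon=\alpha^3$ and $\delta=e^{-\lambda/\alpha^2}$, with $\alpha$ small. Let $U$ solve
$$-U''=\beta(U)-M-2,\qquad U(0)=\delta,\qquad U'(0)=\kappa .$$
For $s\le\varepsilon/2$ we have $\beta(s)\ge1/\alpha\ge M+3$. Moreover $\int_\delta^{\varepsilon/2}(\beta-M-2)\,ds\to\lambda>\kappa^2/2$. By conservation of energy, $U$ stays below $\varepsilon/2$, and so $U''\le-1$. It follows that $U$ reaches its maximum before time $\sqrt\varepsilon$ and that $U(2\sqrt\varepsilon)\le0$.

For $(0,t)\in\mathcal C$, the $C^{1,1}$ function
$$b=U(|x_1|)-\kappa|x_1|-(x_2-t)^2$$
is therefore a barrier on the rectangle $|x_1|<2\sqrt\varepsilon$, $|x_2-t|<\sqrt\varepsilon$. Lemma 5.3 gives feasible triples with $y_\beta\to S(v)$ uniformly and $\xi\le\alpha^2/\delta$.

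These $\xi$ vanish in a fixed neighbourhood of $\partial\Omega$. Testing the state equation with a cutoff function gives $\|\xi\|_{L^1}\le C$. Hence $\|\xi\|^2\le Ce^{\lambda/\alpha^2}\le R_\alpha^2$, and $\limsup j(\alpha,R_\alpha)\le J(S(v),v)$. We conclude by the density of truncated controls and Theorem 3.1(i).

(ii) Take the data of Lemma 2.1(ii) at a point $x_0\in\Sigma\cap\Omega$, and suppose that $j(\alpha,R_\alpha)\to0$. There are then $\alpha$-feasible triples with $\|\xi\|\le R_\alpha$ and $v\to v_d$. For them, $F$ is bounded in $L^2$ and $u\to0$ uniformly in a fixed neighbourhood of $x_0$.

For $s>0$ define the decreasing function $\gamma_\alpha$ by $\theta_\alpha(s)+\theta_\alpha(\gamma_\alpha(s))=1$. Put $\sigma=\alpha(1+\|\xi\|)^{-2}$. We claim that
$$\liminf_{\alpha\to0}\int_\sigma^1\gamma_\alpha(s)\,ds\ge\frac{\kappa^2}2.\tag{6.1}$$

Otherwise $2\int_\sigma^1\gamma_\alpha<\lambda^2$ along a sequence, for some $\lambda\in(0,\kappa)$. Put $\delta=2\sigma/\lambda$. Let $U$ be the $C^1$ function equal to $\lambda t-\sigma$ on $[0,\delta]$ and solving $-U''=\gamma_\alpha(U)$ for $t>\delta$. As long as $U\le1$, we have $U'^2=\lambda^2-2\int_\sigma^U\gamma_\alpha>0$ for $t>\delta$. So $U$ is defined and increasing on $[0,1/\kappa]$.

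The function $w=u-U(|x_1|)$ satisfies
$$-\Delta w=F+\xi-\gamma_\alpha(U)\mathbf 1_{|x_1|>\delta}-2(\kappa-\lambda)\,\mathcal H^1|_\Sigma .$$
It is positive near $\Sigma$ and locally $H^2$ off $\Sigma$. Where $w>0$ and $|x_1|>\delta$, we have $\xi\le\gamma_\alpha(U)$. Kato's inequality $\Delta w^+\ge\mathbf 1_{w>0}\Delta w$ gives
$$-\Delta w^+\le|F|+\xi\mathbf 1_{|x_1|\le\delta}-2(\kappa-\lambda)\,\mathcal H^1|_\Sigma .$$

Test this with $\chi=\chi_1(x_1/d)\chi_2(x_2)$, where $d>0$ is small, $\chi_1,\chi_2$ are fixed nonzero cutoff functions with values in $[0,1]$, $\chi_1(0)=1$, and $\chi$ is supported near $x_0$. We obtain
$$2(\kappa-\lambda)\int\chi_2\le\int w^+\Delta\chi+C\sqrt d+C\sqrt\delta\,\|\xi\| .$$
Here $w^+\le u+\sigma\to0$ and $\sqrt\delta\,\|\xi\|\le C\sqrt\alpha$. Letting $\alpha\to0$ and then $d\to0$ gives a contradiction. This proves (6.1).

It remains to estimate the integral for each function.

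- For $\theta^1$ it equals $\alpha^2\log(1/\sigma)\le2\alpha^2\log(1+R_\alpha)+o(1)$.
- For $\theta^W$ we have $\gamma_\alpha(s)=-\alpha\log(1-e^{-s/\alpha})$, so it is at most $\pi^2\alpha^2/6$.
- For $\theta^{\log}$, (3.1) shows that the region under the graph lies in $\{s(1+t)\log(1+t)\le\alpha^2,\ t\le\alpha^2/\sigma\}$. So the integral is at most
$$\alpha+\int_\alpha^{\alpha^2/\sigma}\frac{\alpha^2\,dt}{(1+t)\log(1+t)}\le\alpha^2\log\log R_\alpha+o(1).$$

The three assertions now follow from (6.1). ∎

## 7. AN EXPLICIT EXAMPLE

Take
$$\Omega=B_1,\qquad \psi=z_d=1-r,\qquad g=f=v_d=0 .$$
This obstacle belongs to $H_0^1\cap W^{2,p}$ for every $p<2$. It satisfies our assumptions, with $\psi_0$ equal to $\psi$ times a cutoff function at the origin. Since $S(0)=\psi$, we have $\min(\mathcal P)=0$.

**Proposition 7.1.** *For $\theta^1$,*
$$j(\alpha,\infty)=0\ \text{ if }\alpha\ge\tfrac12,\qquad 4\pi\nu(1-2\alpha)^2\le j(\alpha,\infty)\le4\pi\nu\ \text{ if }\alpha<\tfrac12 .$$
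*In the second case, every $\alpha$-feasible triple satisfies $\|v\|^2\ge8\pi(1-2\alpha)^2$.*

*Proof.* Let $\chi$ be smooth with values in $[0,1]$, equal to $0$ on $(-\infty,-2]$ and to $1$ on $[-1,\infty)$. With $\chi$ and its derivatives evaluated at $\varepsilon\log r$, set
$$y=1-r\chi,\qquad \xi=\chi/r,\qquad v=(2\varepsilon\chi'+\varepsilon^2\chi'')/r.\tag{7.1}$$
Then $-\Delta y=v+\xi$ by (4.2), and $(y-\psi)\xi=\chi(1-\chi)\le\frac14$. As $\varepsilon\to0$, we have $\|v\|^2=O(\varepsilon)$ and $y\to\psi$ uniformly. This proves the first statement.

Now let $\alpha<\frac12$. The upper bound is Theorem 3.1(ii), since $J_0(0)=4\pi\nu$. For the lower bound, take an $\alpha$-feasible triple and $0<\kappa<1-2\alpha$. Put $w=y-1+\alpha r+\delta$ with $\delta>0$ small. Then $w(0)>0$, and $w\le-\kappa$ on $\partial B_1$.

Let $\delta'=\delta/(1-2\alpha-\kappa)$. Where $w>-\kappa r$ and $r\ge\delta'$, we have $y-\psi\ge\alpha r$, and hence $\xi\le\alpha/r$. So $(w,\,v+\xi\mathbf 1_{B_{\delta'}})$ lifts $\bar B_\kappa$. Apply Proposition 4.1, then let $\delta\to0$ and $\kappa\to1-2\alpha$. ∎

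**Remark 7.1.** If the constraint $|v|\le1$ is added, the original problem keeps its solution, while the relaxed problem has no feasible point for $\alpha\le0.3$. On the other hand, the triples (7.1) satisfy $\int(y-\psi)\xi\to0$. So, with unconstrained controls and no bound on $\xi$, the integral relaxation of [1] has no gap in this example.

## 8. Conclusions

For the Laplacian in the plane with unconstrained controls, the convergence of the $\theta^1$ relaxation extends from $H^2$ obstacles to semiconcave ones, for all data, exactly when there is no vertex and provided that $R$ grows fast enough. Each wrapped vertex adds $4\nu|K_x|$ to the limit objective. A straight ridge already forces $R$ to be exponentially large for some data.

These statements concern the continuous problem, and we make no claim about a fixed grid. For $\theta^{\log}$ and $\theta^W$ we have proved lower bounds only. The limit problems for these two functions, for variable coefficients and in higher dimension remain to be found.
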